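# Linear Divergence and Squared Noise Amplification in Patch-based Tensor Logarithmic Schatten-$p$ Deblurring of Periodic Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The patch-based tensor logarithmic Schatten-$p$ minimization (TLSpM) algorithm for Poissonian deblurring averages restored cubes by their overlap counts and then inverts the blur by the FFT. We determine limits of this scheme on laterally periodic images, whose patch tensors have tubal rank one. We work on a fixed grid, with photon level $\Lambda\to\infty$, under explicit conditions on the cubes, the blur and the parameters. Suppose that the fidelity parameter is a small multiple of $\Lambda$ and that the counts vary moderately. If the counts alias a periodic null vector of the blur into its passband, then for almost every such image the iterates tend to infinity with high probability. They grow linearly, which is the fastest possible order. This disproves the boundedness asserted for the algorithm, even for counts arbitrarily close to uniform. For invertible blurs we determine the long-run error up to constants. Its worst-case order is $\sqrt\Lambda\,\|H^{-1}\|^2$, whereas unregularized inversion achieves $\sqrt\Lambda\,\|H^{-1}\|$.

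**Keywords:** non-local low-rank regularization, Poisson noise, deblurring, divergence, lower bound.

## 1 Introduction

Fluorescence microscope images are degraded by the optics and by photon noise. Non-local low-rank methods [2, 3] restore an image by grouping similar patches, shrinking the singular values of each group, and averaging the results. The averaging divides by a diagonal matrix $W$, which counts how often each voxel is used. For denoising, $W$ can be absorbed into the inner product [4]. For deblurring, it need not commute with the blur operator $H$.

Lu et al. [1] proposed the TLSpM algorithm for 3D Poissonian deblurring. Their Proposition 4.3 asserts that, for all parameters, the objective decreases, the iterates are bounded, and the steps tend to zero. (We use the numbering of the accepted manuscript.) The proof treats the FFT update [1, eq. (25)] as the minimizer of a $W$-weighted subproblem. This is justified when $W$ commutes with $H$. We ask what can be guaranteed otherwise.

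Related mismatches have been studied before. Danielyan et al. [5] combined count-normalized averaging with an FFT step in IDD-BM3D, and their convergence statement assumes that a fixed point exists. Gavaskar et al. [6] showed that nonsymmetric linear denoisers can be proximal maps for a weighted inner product, and that plug-and-play updates must be modified accordingly. Sinha et al. [7] gave a deblurring example in which the unmodified update is not contractive in the weighted norm, but reported neither a proof of convergence nor a divergent example; see also [8]. Unmatched transposes in tomography are analyzed in [9]. A squared condition number multiplying a residual is classical in least squares perturbation theory [10], and Theorem 4.3 below is an effect of that kind.

To our knowledge, divergence under the actual noise distribution has not been proved for a patch-based deblurring method. We prove it for the full nonlinear iteration, including cube matching and the prescribed initial image. Our mechanism needs nonconstant images that the denoiser preserves, so it does not settle the question about linear kernel denoisers in [7, 8].

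The contributions of this paper are as follows. The first three concern almost every laterally periodic image, as $\Lambda\to\infty$, under assumptions (A1)–(A3) of section 2. There $\theta=\tau/\Lambda$ is the normalized fidelity parameter.

- For small $\theta$, a bound (C1) on the count ratio and an aliasing condition (C2) imply linear divergence, outside an event of probability $O(\theta)+o(1)$. No input gives faster growth.
- For every $\theta$, and without (C1), condition (C2) makes the noise amplification unbounded.
- For invertible blur, small $\theta$ and (C1), we find the order of the long-run error. In explicit examples it is $\sqrt\Lambda\|H^{-1}\|^2$. For wide Gaussian blurs in the same geometry it is $\sqrt\Lambda\|H^{-1}\|^{43/27}$.
- A standard majorization step, which still uses only FFTs and diagonal operations, restores boundedness for all data.

Section 2 describes the algorithm and proves a rigidity property of patch groups. Section 3 analyzes the iteration at high photon counts. The lower bounds are proved in section 4, and section 5 verifies their hypotheses in examples. Section 6 concludes.

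## 2 Patch-based Model and Periodic Images

### 2.1 Preliminaries on the TLSpM algorithm

Images are real functions on $\Omega=\mathbb Z_N^2\times\mathbb Z_{N_3}$. The first two coordinates $z=(z_1,z_2)$ are called lateral. The blur $H$ is a periodic convolution with a nonnegative kernel of sum one and transfer function $\hat H$. Thus $H$ is normal and $\|H\|\le1$.

Cubes have size $b\times b\times n_3$, with $n_3\le N_3$, and wrap around the boundary. Reference cubes have lateral corners in $(s\mathbb Z_N)^2$ and starting depths $t$ in a set whose slabs $\{t,\dots,t+n_3-1\}$ cover $\mathbb Z_{N_3}$. Each reference cube is grouped with its nearest cubes in the data $y$, among lateral offsets in $\{-r,\dots,r\}^2$. A group has $n_2$ cubes, including the reference. The matching is then fixed, as in [1, Algorithm 4].

Let $\mathcal Rx=(\mathcal R_ix)_i$ be the resulting tensors of size $b^2\times n_2\times n_3$, and put
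$$W=\mathcal R^T\mathcal R=\operatorname{Diag}(w),\qquad \kappa=w_{\max}/w_{\min}.$$
A *slice* of a tensor means a frontal slice after the DFT in the third mode. The model in [1] minimizes
$$\tau\langle h-y\log h,1\rangle_W+\frac\alpha2\|h-Hx\|_W^2+\frac12\|L-\mathcal Rx\|^2+\sum_i\eta_i\mathcal M_{\log,S_p}(L_i).\tag{1}$$
Here $\mathcal M_{\log,S_p}$ is the average over slices of $\sum_j\log(\sigma_j^p+\varepsilon)$.

Fix $0<p\le1$, $\varepsilon,\alpha,\beta>0$, $\mu>1$ and an integer $q\ge1$. Put
$$\rho=1-1/\mu,\qquad \nu=\rho^q,\qquad M=\alpha H^TH+(1+\beta)I.$$
Starting from $x^0=y$ and $L^0=\mathcal Ry$, the algorithm repeats three updates.

- **Update of $L$.** Starting from $L^k$, perform $q$ times
$$L\leftarrow\operatorname{Thr}_L\big(\rho L+(1-\rho)\mathcal Rx^k\big),\tag{2}$$
and call the result $L^{k+1}$. In each slice of group $i$, $\operatorname{Thr}_L$ replaces the $j$-th singular value $\sigma$ by a minimizer of $\frac12(t-\sigma)^2+\vartheta_jt^p$ over $t\ge0$. The coefficient is $\vartheta_j=\eta_i/(\mu(\sigma_j(L)^p+\varepsilon))$, computed from the corresponding slice of $L$.

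- **Update of $h$.** Set $h^{k+1}=\psi_\tau(Hx^k,y)$, where, componentwise,
$$\psi_\tau(a,y)=\tfrac12(a-\tau/\alpha)+\sqrt{\tfrac14(a-\tau/\alpha)^2+\tau y/\alpha}.$$

- **Update of $x$.** This is [1, eq. (25)], rearranged as
$$M(x^{k+1}-x^k)=\alpha H^T(h^{k+1}-Hx^k)+W^{-1}\mathcal R^TL^{k+1}-x^k.\tag{3}$$

**Lemma 2.1.** *Let $\sigma,\vartheta>0$, and let $t\ge0$ minimize $\frac12(t-\sigma)^2+\vartheta t^p$. Then*
$$0\le\sigma-t\le\min\{2\vartheta\sigma^{p-1},(2\vartheta)^{1/(2-p)}\}.$$
*If $\sigma^{2-p}<\vartheta$, then $t=0$.*

*Proof.* Clearly $t\le\sigma$, so $t^p\ge t\sigma^{p-1}$. Comparison with the point $\sigma$ gives $\frac12(\sigma-t)^2\le\vartheta\sigma^{p-1}(\sigma-t)$. This is the first bound, and together with $\sigma-t\le\sigma$ it gives the second. Comparison with $0$ gives $t(\vartheta\sigma^{p-1}-\sigma)\le0$, which proves the last assertion. □

### 2.2 Assumptions and the aliasing operator

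Fix a period $m\ge2$. Let $\mathbb L=(m\mathbb Z_N)^2$ and $J=\lfloor r/m\rfloor$. Let $V$ be the space of images invariant under lateral translation by $\mathbb L$, and let $\Pi$ be the orthogonal projection onto $V$. We write $x^\perp=x-\Pi x$.

The true image is $\Lambda u$, where $u\in V$ and $1<u<\bar u$ for a fixed $\bar u$. The data are independent Poisson variables with mean $\Lambda\lambda$, where $\lambda=Hu$. Thus
$$y=\Lambda\lambda+\sqrt\Lambda\,\zeta,\qquad \zeta\Rightarrow\mathcal N(0,\operatorname{Diag}\lambda)\quad(\Lambda\to\infty).$$
We assume the following.

**(A1)** $m\mid N$, $s\mid N$, $s+m\le b\le N$, $2r<N$, and $(2J+1)(J+1)<n_2\le(2J+1)^2$.

**(A2)** $\hat H(2\pi/m,0,\xi_3)\ne0$ and $\hat H(0,2\pi/m,\xi_3)\ne0$ for all $\xi_3$.

**(A3)** $\tau=\theta\Lambda$ with $\theta>0$ fixed, $\eta_i/\Lambda\to\infty$, and $\eta_i/\Lambda^{3/2}\to0$.

Assumption (A2) says that the fundamental frequencies of the pattern survive the blur. Under (A3), thresholding removes the noise while its bias stays below the noise level.

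A matching is *periodic* if all its offsets belong to $\mathbb L$. There are finitely many such matchings. A constant is *structural* if it depends only on the grid and cube geometry and on $\alpha,\beta,\mu,q,\bar u$.

**Definition 2.2 (Aliasing operator).** Let $\omega=w/\Pi w-1$. Define $X:V\to V^\perp$ by $Xv=H(\omega v)$, with pointwise multiplication.

The range lies in $V^\perp$ because $\Pi(\omega v)=v\,\Pi\omega=0$ and $H$ commutes with $\Pi$. Put $K=V\cap\ker H$. Two conditions on a periodic matching will be used.

**(C1)** $\alpha(\sqrt\kappa+1/\sqrt\kappa-2)<2+4\beta$.

**(C2)** $Xv\ne0$ for some $v\in K$.

### 2.3 Rigidity of the patch groups

Fix a periodic matching. For each slab $t$ and each $\ell\in\mathbb Z_{n_3}$, put
$$x^{[t,\ell]}(z)=\sum_{j=0}^{n_3-1}x(z,t+j)e^{-2\pi\mathrm i\ell j/n_3}.$$
Let $a\in V$ have all $a^{[t,\ell]}\ne0$. Every slice of $\mathcal Ra$ is then $\mathbf a\mathbf 1^T$, where $\mathbf a$ is the restriction of $a^{[t,\ell]}$ to a reference square. The square contains a full period, so $\mathbf a\ne0$.

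Let $P(a)$ act on this slice by
$$Y\mapsto Y-\Big(I-\frac{\mathbf a\mathbf a^*}{\|\mathbf a\|^2}\Big)Y\Big(I-\frac{\mathbf 1\mathbf 1^T}{n_2}\Big).\tag{4}$$
This is the orthogonal projection onto the tangent space of the rank-one matrices, and it preserves real tensors. Let $\mathcal P$ be the closure of the set of all $P(a)$. It is compact. Each of its members has the form (4), with each $a^{[t,\ell]}$ replaced by a nonzero periodic function.

**Proposition 2.3 (Rigidity).** *For every $P\in\mathcal P$, we have $P\mathcal Rx=\mathcal Rx$ if and only if $x\in V$.*

*Proof.* If $x\in V$, all columns of each slice agree, so (4) fixes that slice.

Conversely, fix $t,\ell$. Let $f=x^{[t,\ell]}$, and let $g\ne0$ be the periodic function defining $P$. For every offset $\gamma$ of a group in this slab, $f(\cdot+\gamma)-f$ is a multiple of $g$ on the reference square. For $\|d\|_\infty\le m$, define
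$$\phi_d(z)=f(z+d)g(z)-f(z)g(z+d).$$
Since $s+m\le b$, some reference square contains both $z$ and $z+d$. Hence $\phi_d(z+\gamma)=\phi_d(z)$ for the $n_2$ offsets $\gamma\in m\{-J,\dots,J\}^2$ of its group.

Apply this at $z$ and at $z+me_j$, where $j\in\{1,2\}$. The two resulting sets of $n_2$ points lie in a set of at most $(2J+1)(2J+2)<2n_2$ points. They therefore intersect, so $\phi_d$ is $\mathbb L$-periodic.

Choose $z_0$ with $g(z_0)\ne0$. Taking $d=me_j$ shows that $f(z+me_j)-f(z)$ is constant on $z_0+\mathbb L$. Its sum over that coset is zero, so $f$ is constant there. Taking a general $d$ now shows that $f$ is constant on every coset. This holds for all $t,\ell$, and the slabs cover all depths. Thus $x\in V$. □

## 3 Analysis of the TLSpM Algorithm at High Photon Counts

### 3.1 The noise-free sequence

Without noise and thresholding, the algorithm divided by $\Lambda$ produces the following sequence. Put $a^0=g^0=\lambda$ and
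$$g^{k,j}=\rho^jg^k+(1-\rho^j)a^k\quad(0\le j\le q),\qquad g^{k+1}=g^{k,q},$$
$$M(a^{k+1}-a^k)=\alpha H^T\big(\psi_\theta(Ha^k,\lambda)-Ha^k\big)+g^{k+1}-a^k.\tag{5}$$
All these images belong to $HV$, the orthogonal complement of $K$ in $V$. Let $\Pi_K$ be the orthogonal projection onto $K$, and put $u^\dagger=u-\Pi_Ku$.

**Lemma 3.1.** *The sequences $a^k$ and $g^{k,j}$ converge to $u^\dagger$. For almost every $u$, the following assertions also hold.*

*(i) There is $c>0$ such that $\|(g+v)^{[t,\ell]}\|\ge c$ for all $t,\ell$, all $v\in K$, and all $g\in\{g^{k,j}\}\cup\{u^\dagger\}$.*

*(ii) For every $B$ and all sufficiently large $\Lambda$, the computed matching is periodic whenever $\|\zeta\|\le B$.*

*Proof.* Let
$$\mathcal E(a)=\min_{h>0}\ \theta\langle h-\lambda\log h,1\rangle+\tfrac\alpha2\|h-Ha\|^2.$$
This function is convex, and it is minimized exactly when $Ha=\lambda$. Its gradient is $\alpha H^T(Ha-\psi_\theta(Ha,\lambda))$, and its Hessian is at most $\alpha H^TH$.

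One iteration decreases $\mathcal E(a)+\frac12\|g-a\|^2$ by at least
$$\tfrac12(1-\nu^2)\|g^k-a^k\|^2+\tfrac12\|a^{k+1}-a^k\|^2.$$
This objective is coercive on $HV\times HV$. By (5), every accumulation point satisfies $g=a$ and $\nabla\mathcal E(a)=0$. Hence both components converge to $u^\dagger$.

For $i=1,2$, consider the functionals
$$\varphi_{t,\ell,i}(x)=\sum_zx^{[t,\ell]}(z)e^{-2\pi\mathrm iz_i/m}.$$
By (A2), each vanishes on $K$. Each is nonzero on $V$, and therefore on $HV$.

For such a functional $\varphi$, the map $u\mapsto\varphi(g^{k,j})$ is real analytic on the positive cone of $V$. By homogeneity, replacing $u$ by $Au$ for a scalar $A>0$, and dividing the sequence by $A$, amounts to replacing $\theta$ by $\theta/A$. Hence $g^{k,j}(Au)/A\to Hu$ as $A\to\infty$. The analytic map is thus not identically zero, and its zero set has measure zero.

For almost every $u$, all the numbers $\varphi(g^{k,j})$ and $\varphi(u^\dagger)$ are consequently nonzero. By convergence they are bounded away from zero. Since $\varphi$ vanishes on $K$, this proves (i).

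Suppose a cube of $\lambda$ equals its translate by $\gamma$. The cube contains a full period, so the entire slab is invariant under $\gamma$. Since $\varphi_{t,0,1}(\lambda)$ and $\varphi_{t,0,2}(\lambda)$ are nonzero, $\gamma\in\mathbb L$. In $y$, the $(2J+1)^2\ge n_2$ candidates with offsets in $\mathbb L$ are therefore at distance $O(\sqrt\Lambda)$ from the reference. All others are at distance at least a positive multiple of $\Lambda$. This proves (ii). □

In the rest of this section we fix such a $u$ and a periodic matching. The symbol $o(1)$ refers to $\Lambda\to\infty$ and is **uniform in $k$** and in bounded $\zeta$. It may depend on $H$, $u$, the parameters, and the stated bounds.

### 3.2 Linearization along the iterates

Define the scaled errors
$$e^k=\frac{x^k-\Lambda a^k}{\sqrt\Lambda},\qquad E^k=\frac{L^k-\Lambda\mathcal Rg^k}{\sqrt\Lambda},\qquad S^k=(e^k,E^k).$$
Thus $S^0=(\zeta,\mathcal R\zeta)$. Let $\mathcal K=\{(v,\mathcal Rv):v\in K\}$. The expression
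$$|(e,E)|=\|(e-\Pi_Ke,\ E-\mathcal R\Pi_Ke)\|$$
is a norm on the quotient by $\mathcal K$. Put
$$v^k=\Pi_Ke^k,\qquad P_k=P(u^\dagger+v^k/\sqrt\Lambda),\qquad D=\operatorname{Diag}\Big(\frac{\alpha\theta}{\alpha\lambda+\theta}\Big).$$
The matrix $D$ preserves $V$ and $V^\perp$, and $0\prec D\prec\alpha I$. If $\theta\le\alpha$, then
$$\frac{\theta}{\bar u+1}I\preceq D\preceq\theta I.\tag{6}$$

For $P\in\mathcal P$, define the linear map $T_P(e,E)=(e^+,E^+)$ by
$$E^+=P\big(\nu E+(1-\nu)\mathcal Re\big),\qquad M(e^+-e)=-H^TDHe+W^{-1}\mathcal R^TE^+-e.\tag{7}$$
It fixes $\mathcal K$ pointwise. Finally, let $f_\zeta=(M^{-1}H^TD\zeta,0)$.

**Lemma 3.2.** *There is a sequence $\epsilon_k\to0$, independent of $\Lambda$ and $B$, such that $\|\zeta\|\le B$ and $|S^k|\le B$ imply*
$$\|S^{k+1}-T_{P_k}S^k-f_\zeta\|\le\epsilon_k(|S^k|+\|\zeta\|)+o(1).\tag{8}$$
*No bound on $v^k$ is required.*

*Proof.* Write the $j$-th inner iterate as $\Lambda\mathcal Rg^{k,j}+\sqrt\Lambda E_j$, and put $g_j=g^{k,j}+v^k/\sqrt\Lambda$. The argument of the $j$-th thresholding operation is
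$$\Lambda\mathcal Rg_j+\sqrt\Lambda\,\big[\rho(E_{j-1}-\mathcal Rv^k)+(1-\rho)\mathcal R(e^k-v^k)\big].$$
Suppose that $E_{j-1}-\mathcal Rv^k$ is bounded, as it is for $j=1$. By Lemma 3.1(i), every slice of this argument, and of the preceding inner iterate, has first singular value at least $c'\Lambda$ for some $c'>0$. Their other singular values are $O(\sqrt\Lambda)$.

For those other singular values, the threshold coefficients are at least a constant times $\eta_i\Lambda^{-p/2}$, which dominates $\Lambda^{1-p/2}$. Lemma 2.1 sets them to zero. By the same lemma, the first singular value changes by
$$O(\eta_i\Lambda^{-p}\Lambda^{p-1})=o(\sqrt\Lambda).$$

Near a nonzero rank-one matrix $Y_0$, best rank-one approximation is smooth, and its derivative at $Y_0$ is the tangent projection. By homogeneity and compactness, the remainder for a small relative perturbation $Y$ is $O(\|Y\|^2/\|Y_0\|)$. Here this is $O(1)$. Since $P(g_j)\mathcal Rv^k=\mathcal Rv^k$, we obtain
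$$E_j=P(g_j)\big(\rho E_{j-1}+(1-\rho)\mathcal Re^k\big)+o(1).\tag{9}$$
In particular, $E_j-\mathcal Rv^k$ is bounded, and the argument applies to all $q$ steps.

Lemma 3.1(i) and (4) give $\|P(g_j)-P_k\|\le C\|g^{k,j}-u^\dagger\|$. Both projections fix $\mathcal Rv^k$. Composing (9) therefore yields the first equation of (7), with an error as in (8).

For the update of $h$, homogeneity gives
$$h^{k+1}=\Lambda\psi_\theta\big(Ha^k+He^k/\sqrt\Lambda,\ \lambda+\zeta/\sqrt\Lambda\big).$$
The vector $He^k=H(e^k-v^k)$ is bounded, and $Ha^k\to\lambda$. The derivative of $\alpha(\psi_\theta(a,y)-a)$ at $(\lambda,\lambda)$ is $(\dot a,\dot y)\mapsto D(\dot y-\dot a)$. Expand by Taylor's formula at $(Ha^k,\lambda)$ and subtract $\Lambda$ times (5) from (3). This proves (8). □

### 3.3 Stability and steady drift

Let $\mathcal W=V\times\mathcal RV$. This subspace contains $\mathcal K$ and is invariant under $T_P$.

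**Lemma 3.3.** *There are structural constants $\theta_0,C>0$ with the following property. If (C1) holds and $\theta\le\theta_0$, then for every $P\in\mathcal P$:*

*(i) $T_P$ has spectral radius less than one modulo $\mathcal K$;*

*(ii) $(I-T_P)^{-1}$ has norm at most $C$ modulo $\mathcal W$.*

*Proof.* First take $D=0$. The image of $T_P$ lies in $\mathbb R^\Omega\times\operatorname{ran}P$. On this space, Proposition 2.3 shows that $\|E-\mathcal Re\|$ vanishes exactly on $\mathcal V=\{(v,\mathcal Rv):v\in V\}$. With $\Delta=e^+-e$, expanding (7) gives
$$\|E-\mathcal Re\|^2-\|E^+-\mathcal Re^+\|^2=(1-\nu^2)\|E-P\mathcal Re\|^2+(1+2\beta)\|\Delta\|_W^2+2\alpha\langle HW\Delta,H\Delta\rangle.\tag{10}$$
For $t=\sqrt{w_{\min}w_{\max}}$, polarization and $\|H\|\le1$ yield
$$\langle HW\Delta,H\Delta\rangle\ge-\frac1{4t}\|(W-tI)\Delta\|^2\ge-\frac14\big(\sqrt\kappa+1/\sqrt\kappa-2\big)\|\Delta\|_W^2.$$
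By (C1), the right side of (10) is positive unless $E=P\mathcal Re$ and $\Delta=0$. In that case $\mathcal R^T(I-P)\mathcal Re=0$, so $(e,E)\in\mathcal V$.

Thus the spectral radius is less than one modulo $\mathcal V$, and hence modulo $\mathcal W$. The projections $P$ and the nonnegative kernels of sum one range over compact sets, and there are finitely many matchings. By continuity and (6), the spectral radius modulo $\mathcal W$ stays below one for $\theta\le\theta_0$, and (ii) holds. We take $\theta_0\le\alpha$.

It remains to consider $T_P$ on $\mathcal W$. Write $E=\mathcal Rg$. The quadratic form $\|g-e\|^2+\langle He,DHe\rangle$ vanishes exactly on $\mathcal K$. Under (7) it decreases by
$$(1-\nu^2)\|g-e\|^2+\langle\Delta,(2M-I-H^TDH)\Delta\rangle.$$
Since $D\prec\alpha I$, this is zero only if $g=e$ and $\Delta=0$, which forces $He=0$. So $T_P$ is a strict contraction on $\mathcal W/\mathcal K$, and (i) follows. □

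Under these hypotheses there is a state $S_P=(e_P,E_P)$, unique modulo $\mathcal K$, and a unique velocity $c_P\in K$, such that
$$T_PS_P+f_\zeta=S_P+(c_P,\mathcal Rc_P).\tag{11}$$
The next lemma identifies this velocity.

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, $e_P^\perp=Z_P\zeta^\perp$ for a linear map with $\|Z_P\|\le C\theta$, where $C$ is structural. With $\chi=\beta+(1-\nu)^{-1}$, every $v\in V$ satisfies*
$$\chi\langle v,c_P\rangle=\langle Hv,D(\Pi\zeta-H\Pi e_P)\rangle+\langle Xv,D(I-HZ_P)\zeta^\perp\rangle.\tag{12}$$

*Proof.* Modulo $\mathcal W$, the forcing $f_\zeta$ depends only on $\zeta^\perp$ and has norm at most $\theta\|\zeta^\perp\|$. Lemma 3.3(ii) gives the first assertion.

Let $v'=v/\Pi w\in V$. Pair the first equation of (7) with $\mathcal Rv'$. Since $P\mathcal Rv'=\mathcal Rv'$ and $E_P^+=E_P+\mathcal Rc_P$, we get
$$\langle\mathcal Rv',E_P^+-\mathcal Re_P\rangle=-\frac\nu{1-\nu}\langle Wv',c_P\rangle.$$
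Now pair the image component of (11), multiplied by $M$, with $Wv'$. As $Mc_P=(1+\beta)c_P$, this gives
$$\chi\langle Wv',c_P\rangle=\langle HWv',D(\zeta-He_P)\rangle.$$
Finally, $Wv'=v+\omega v$ with $\omega v\in V^\perp$. Splitting into $V$ and $V^\perp$ proves (12). □

The projection $P_k$ keeps changing as $v^k$ grows. We handle this by the usual argument for slowly varying systems; compare [11].

**Proposition 3.5.** *Under the hypotheses of Lemma 3.3, for bounded $\zeta$ and large $\Lambda$, the sequence $|S^k|$ is bounded. Moreover,*
$$\limsup_{k\to\infty}\Big(|S^k-S_{P_k}|+\|e^{k+1}-e^k-c_{P_k}\|\Big)=o(1).$$

*Proof.* Define $|S|_P=\sum_{n\ge0}|T_P^nS|$. By Lemma 3.3(i) and compactness, this series converges uniformly for $P\in\mathcal P$ and $|S|\le1$. The norms therefore depend continuously on $P$, and for some $C_1$,
$$|S|\le|S|_P\le C_1|S|,\qquad |T_PS|_P=|S|_P-|S|\le(1-1/C_1)|S|_P.$$
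The class of $S_P$ is also continuous in $P$ and bounded for bounded $\zeta$.

Suppose $|S^k|\le B$. Since $T_P-I$ vanishes on $\mathcal K$, (8) bounds $\|v^{k+1}-v^k\|$ independently of $k$ and $\Lambda$. Hence $\|P_{k+1}-P_k\|=O(\Lambda^{-1/2})$. For $d_k=|S^k-S_{P_k}|_{P_k}$, equations (8) and (11) now give
$$d_{k+1}\le(1-1/C_1+C\epsilon_k)d_k+C\epsilon_k+o(1).\tag{13}$$
Here $C$ depends on the bound for $\zeta$, but only the last term depends on $B$.

Replace that last term by $1$. Since $\epsilon_k\to0$, the resulting recursion has a bounded solution, independently of $B$. Choose $B$ larger than this bound plus $\sup_{P,\zeta}|S_P|$, and then choose $\Lambda$ large. Induction gives $|S^k|\le B$ for all $k$.

Consequently, (13) holds for all $k$, and $\limsup_kd_k=o(1)$. Subtracting (11) from (8) gives the assertion about the increments. □

## 4 Lower Bounds for 3D Poissonian Image Deblurring

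Assumptions (A1)–(A3) are in force in sections 4.1 and 4.2. We use the following estimate. For a fixed unit vector $\xi$ and $t>0$,
$$\limsup_{\Lambda\to\infty}\Pr\{|\langle\xi,\zeta\rangle|\le t(1+\|\zeta\|)\}\le Ct,\tag{14}$$
with $C$ structural.

To see this, note that the limiting Gaussian density is at most a structural multiple of the density of $\mathcal N(0,\bar uI)$. For $t\le1/2$, the event implies $|\langle\xi,\zeta\rangle|\le2t(1+\|\zeta'\|)$, where $\zeta'$ is the component orthogonal to $\xi$. Under the isotropic law these components are independent, so conditioning on $\zeta'$ proves (14).

### 4.1 Singular blur

**Theorem 4.1 (Linear divergence).** *There are structural constants $\theta_0,C>0$ such that the following holds for every $\theta\le\theta_0$ and almost every $u$. With probability at least $1-C\theta-o(1)$, the computed matching is periodic and, if it satisfies (C1) and (C2), then*
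$$\liminf_{k\to\infty}\frac{\|x^k\|}{k}\ge\theta^2\sqrt\Lambda\,\big\|X|_K\big\|>0,\qquad \sup_k\|Hx^k\|<\infty.$$

*Proof.* For each periodic matching satisfying (C1) and (C2), fix a unit vector $v\in K$ with $\|Xv\|=\|X|_K\|$. Since $Hv=0$, Lemma 3.4 gives
$$\big|\chi\langle v,c_P\rangle-\langle DXv,\zeta\rangle\big|\le C\theta^2\|Xv\|\,\|\zeta\|\qquad\text{for all }P\in\mathcal P.\tag{15}$$
By (6), $\|DXv\|\ge\theta\|Xv\|/(\bar u+1)$.

Apply (14) with $\xi=DXv/\|DXv\|$ and $t=C_2\theta$, where $C_2$ is a sufficiently large structural constant. Outside the exceptional event, (15) shows that all the numbers $\langle v,c_P\rangle$ have the same sign and modulus at least $2\theta^2\|Xv\|$.

Take a union bound over the finitely many matchings. This accounts for the dependence of the computed matching on $\zeta$. Also discard the event $\|\zeta\|>B$, with $B$ chosen so that its probability is at most $\theta+o(1)$. On the remaining event, the computed matching is periodic by Lemma 3.1.

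Suppose it satisfies (C1) and (C2). By Proposition 3.5, for large $\Lambda$ the increments $\langle v,e^{k+1}-e^k\rangle$ eventually have one sign and modulus at least $\theta^2\|Xv\|$. Since $\langle v,x^k\rangle=\sqrt\Lambda\langle v,e^k\rangle$, the lower bound follows. Finally,
$$Hx^k=\Lambda Ha^k+\sqrt\Lambda\,H(e^k-v^k)$$
is bounded. □

The divergence is thus invisible in the data residual. Condition (C2) is also necessary for a drift of this order. If (C1) holds, $\theta\le\theta_0$ and $XK=\{0\}$, then (12) gives $c_P=0$. For bounded $\zeta$ it follows that $\limsup_k\|x^{k+1}-x^k\|=o(\sqrt\Lambda)$.

A weaker lower bound needs neither (C1) nor a small $\theta$.

**Theorem 4.2 (Unbounded noise amplification).** *For every $\theta>0$, almost every $u$, and every $B>0$,*
$$\Pr\Big\{\text{(C2) holds and }\sup_k\|x^k-\Lambda a^k\|\le B\sqrt\Lambda\Big\}\to0.$$

*Proof.* By tightness of $\zeta$ and Lemma 3.1, it suffices to consider bounded $\zeta$ and one periodic matching satisfying (C2). Suppose $\|e^k\|\le B$ for all $k$. Since $e^0=\zeta$, induction using (9) bounds every inner tensor error by $\|\mathcal R\|B+1$.

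Thus $S^k$ is bounded, and $P_k=P+o(1)$ with $P=P(u^\dagger)$. Averaging (8) over $0\le k<n$ and letting $n\to\infty$ gives
$$\operatorname{dist}\big(f_\zeta,\operatorname{ran}(I-T_P)\big)=o(1).$$
The limiting Gaussian law is nondegenerate. It is therefore enough to show that $f_\zeta\in\operatorname{ran}(I-T_P)$ defines a proper subspace of vectors $\zeta$.

The equation $(I-T_P)(e,E)=f_\zeta$ implies $E=P\mathcal Re$ and $Qe=H^TD\zeta$, where
$$Q=H^TDH+W^{-1}\mathcal R^T(I-P)\mathcal R.$$
If it were solvable for all $\zeta$, then $\ker Q^T\subset\ker H$. Every $x\in\ker Q^T$ would then satisfy $\mathcal R^T(I-P)\mathcal RW^{-1}x=0$. By Proposition 2.3, $x=(1+\omega)v$ for some $v\in V$.

In $0=Hx=Hv+Xv$, the two summands are orthogonal. Hence $v\in K\cap\ker X$. Since $K\subset\ker Q$, we obtain
$$\dim\ker Q^T\le\dim(K\cap\ker X)<\dim K\le\dim\ker Q.$$
This is impossible for a square matrix. □

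### 4.2 Invertible blur

Suppose now that $H$ is invertible. Let $\delta$ be its least singular value on $V$, and define
$$A=H^TDH|_V,\qquad \mathfrak a=\delta^{-1}+\theta\|XA^{-1}\|.$$

**Theorem 4.3 (Long-run error).** *Let $\theta\le\theta_0$ and $0<\epsilon<1$. For almost every $u$, with probability at least $1-\epsilon-o(1)$, the computed matching is periodic and, if it satisfies (C1), then*
$$c_\epsilon\mathfrak a\le\liminf_{k\to\infty}\frac{\|x^k-\Lambda u\|}{\sqrt\Lambda}\le\limsup_{k\to\infty}\frac{\|x^k-\Lambda u\|}{\sqrt\Lambda}\le C_\epsilon\mathfrak a.$$
*Moreover, if $v\in V$ is a unit vector with $\|Hv\|=\delta$, then*
$$c\,\|Xv\|^2\delta^{-2}\le\mathfrak a\le C\delta^{-2}.\tag{16}$$
*The positive constants are structural, apart from the indicated dependence on $\epsilon$. In particular, they are independent of $H$ and $\theta$.*

*Proof.* Here $K=\{0\}$, so $P_k=P(u)=:P$ and $c_P=0$. Solving (12) gives $e_P=G\zeta$, where
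$$G\zeta=H^{-1}\Pi\zeta+A^{-1}X^TD(I-HZ_P)\zeta^\perp+Z_P\zeta^\perp.$$
Decrease $\theta_0$ so that $\|Z_P\|\le1/2$. Then $D(I-HZ_P)$ is an automorphism of $V^\perp$, and all its singular values are comparable to $\theta$. Restricting $G$ to $V$ and to $V^\perp$ shows that $\|G\|$ is comparable to $\mathfrak a$, with structural constants.

Apply (14) to a top right singular vector of $G$, for each periodic matching satisfying (C1), and use tightness of $\zeta$. With probability at least $1-\epsilon-o(1)$, all the corresponding norms $\|G\zeta\|$ are comparable to $\mathfrak a$. Proposition 3.5 and $a^k\to u$ prove the first assertion.

The norm $\|X\|\le\|\omega\|_\infty$ has a structural bound, and $\|A^{-1}\|\le(\bar u+1)/(\theta\delta^2)$. This gives the upper bound in (16). The lower bound follows from
$$\|Xv\|^2\le\|XA^{-1}X^T\|\,\langle v,Av\rangle\le\|X\|\,\|XA^{-1}\|\,\theta\delta^2.\qquad\square$$

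### 4.3 The matching upper bound and a corrected update

**Proposition 4.4.** *For arbitrary data $y\ge0$, any fixed matching, and any admissible parameters, the following assertions hold.*

*(i) The TLSpM iterates satisfy $\|x^k\|=O(k)$.*

*(ii) The iterates are bounded if $W$ is a multiple of the identity. For general $W$, they are bounded if (3) is replaced by*
$$x^{k+1}=x^k-(w_{\max}M)^{-1}\big[\alpha H^TW(Hx^k-h^{k+1})+Wx^k-\mathcal R^TL^{k+1}\big].\tag{17}$$

*Proof.* (i) Put $g=W^{-1}\mathcal R^TL$. The threshold coefficients are at most $\eta_i/(\mu\varepsilon)$, and $\psi_\tau(a,y)-a_+$ is bounded in $a$. By Lemma 2.1, one iteration therefore differs by a bounded amount from the map
$$g'=\nu g+(1-\nu)x,\qquad Mx'=\alpha H^T(Hx)_++g'+\beta x.$$
The Cauchy–Schwarz inequality gives $\|x'\|_M^2\le\alpha\|Hx\|^2+\|g'\|^2+\beta\|x\|^2$. Also, $\|g'\|^2\le\nu\|g\|^2+(1-\nu)\|x\|^2$. Hence this map does not increase the norm
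$$\Big(\|x\|_M^2+\frac\nu{1-\nu}\|g\|^2\Big)^{1/2}.$$
Each actual iteration increases that norm by at most a constant.

(ii) The bracket in (17) is the gradient of (1) in $x$. The Hessian in $x$ is $\alpha H^TWH+W\preceq w_{\max}M$, so (17) does not increase (1). Neither does the exact update of $h$, nor the update of $L$, by [1, Theorem 3.13(i)]. All terms of (1) are bounded below, and the last one is coercive in $L$. Thus $L^k$ is bounded, and the coupling term bounds $x^k$. When $W$ is a multiple of the identity, (17) equals (3). □

## 5 Examples

Take $7\times7\times7$ cubes, lateral stride $s=3$, reference cubes at every depth, and period $m=4$. Let $N>2r$ be a multiple of $12$. Let $H_0$ be the separable blur with kernel $(1,2,1)/4$ in both lateral directions and $(1,4,1)/6$ in depth. It satisfies (A2), and $\hat H_0$ vanishes exactly when $\xi_1=\pi$ or $\xi_2=\pi$.

### 5.1 Nearly uniform counts

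Let $J$ be a positive multiple of $3$, and take $r=4J$ and $n_2=(2J+1)^2$. Then (A1) holds, and a periodic matching uses every available offset in $\mathbb L$. Put $n=7(2J+1)$. Counting residues modulo $3$ gives
$$w=\frac79\prod_{i=1}^2\Big(n+2\cos\frac{2\pi z_i}3\Big),\qquad 1+\omega=\prod_{i=1}^2\Big(1+\frac2n\cos\frac{2\pi z_i}3\Big),\qquad \sqrt\kappa=\frac{n+2}{n-1}.$$
For $J=3$, we have $\sqrt\kappa=17/16$, and (C1) holds for all $\alpha\le544$ and $\beta>0$. This includes the values $\alpha\in\{2,20\}$ and $\beta=10^{-4}$ used in [1].

Let $v$ be the normalized checkerboard $(-1)^{z_1+z_2}$. The image $\omega v$ has Fourier coefficient $n^{-2}$ at $(\pi/3,\pi/3,0)$, so
$$\|Xv\|\ge n^{-2}|\hat H(\pi/3,\pi/3,0)|.\tag{18}$$
Thus (C2) holds whenever $\hat H(\pi,\pi,0)=0\ne\hat H(\pi/3,\pi/3,0)$. In particular, it holds for $H_0$. Letting $J$ grow gives the following consequence of Theorem 4.1.

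**Corollary 5.1.** *For all admissible $p,\varepsilon,\mu,q,\alpha,\beta$ and every $\kappa_0>1$, there is a geometry with the following property. For the blur $H_0$, small $\theta$, parameters satisfying (A3), and almost every $u$, with probability at least $1-C\theta-o(1)$ we have $\kappa<\kappa_0$ and $\|x^k\|=\Theta(k)$.*

Assertions (i)–(iii) of [1, Proposition 4.3] therefore fail: descent would imply boundedness, and linear growth excludes vanishing steps. By Proposition 4.4, boundedness holds at $\kappa=1$, so the threshold $\kappa=1$ is exact.

### 5.2 Comparison with unregularized inversion

Keep this geometry, with $J$ chosen so that (C1) holds. For each blur below, we take $\Lambda\to\infty$ first. The estimator $H^{-1}y$ has error $\sqrt\Lambda H^{-1}\zeta$, which is of order $\sqrt\Lambda\|H^{-1}\|$.

**Corollary 5.2.** *In the setting of Theorem 4.3, the long-run error of TLSpM has the following orders.*

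*(i) For $H=(1-\delta)H_0+\delta I$ with $0<\delta<1$, the order is $\sqrt\Lambda\,\|H^{-1}\|^2$.*

*(ii) For even $N_3$ and the sampled, periodized isotropic Gaussian kernel of standard deviation $\sigma\ge1$, the order is $\sqrt\Lambda\,\|H^{-1}\|^{43/27}$.*

*The implied constants are independent of $\delta$ and $\sigma$.*

*Proof.* (i) The least singular value is $\delta$, attained at the checkerboard. By (18), $\|Xv\|\ge9/(16n^2)$. Apply (16).

(ii) Poisson summation gives $\hat H(\xi)\asymp e^{-\sigma^2|\xi|^2/2}$ on $[-\pi,\pi]^3$. For the normalized image $v=(-1)^{z_1+z_2+z_3}$,
$$\|Hv\|\asymp\delta\asymp\|H^{-1}\|^{-1}\asymp e^{-3\pi^2\sigma^2/2}.$$
Since $3$ and $4$ are coprime, $X$ maps distinct Fourier modes of $V$ to orthogonal vectors.

In each lateral direction, multiplication by $\omega$ shifts a frequency in $\frac\pi2\mathbb Z$ by $0$ or $\pm2\pi/3$. Its square drops by at most $8\pi^2/9$, with equality for $\pi\mapsto\pi/3$. Hence
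$$\|XH^{-1}|_V\|\asymp\frac{\|Xv\|}{\|Hv\|}\asymp e^{8\pi^2\sigma^2/9}\asymp\delta^{-16/27}.$$
By (6), $\theta\|XA^{-1}\|\le C\|XH^{-1}|_V\|/\delta$. Conversely, $v$ is an eigenvector of $X^TX$, so
$$\theta\|XA^{-1}\|\ge\theta\|Xv\|\langle v,A^{-1}v\rangle\ge\frac{\theta\|Xv\|}{\langle v,Av\rangle}\ge\frac{\|Xv\|}{\|Hv\|^2}.$$
Both bounds have order $\delta^{-43/27}$. □

### 5.3 The published window and group size

Take the $35\times35$ search window and the group size $n_2=60$ from [1]. Then $J=4$ and (A1) holds. The choice of cubes now depends on the noise.

For every periodic matching, $\Pi w=60\cdot343/9$. This is not an integer, whereas $w$ is integer valued. Hence $\omega$ has a nonzero Fourier coefficient at some frequency $\xi'$ with a lateral component outside $\frac\pi2\mathbb Z$. By symmetry, suppose this component is $\xi_1'$.

Choose $\xi_2\in\{0,\pi\}$ with $\xi_2+\xi_2'\not\equiv\pi$. The real Fourier mode $v$ of frequency $(\pi,\xi_2,0)$ lies in $V\cap\ker H_0$, and $H_0(\omega v)\ne0$. Thus, for $H_0$, condition (C2) holds for **every** periodic matching. Theorem 4.2 then applies for all $\alpha,\beta,\theta$.

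Counting only reference cubes gives $w\ge28$, and counting all candidates gives $w\le3087$. So $\sqrt\kappa\le10.5$. If $9\alpha\le2+4\beta$, then (C1) always holds, and Theorem 4.1 gives linear divergence for small $\theta$.

## 6 Conclusion

For periodic images at high photon counts, non-uniform patch counts can transfer noise into directions that neither the blur nor the low-rank prior controls. Under the stated conditions, this makes the TLSpM iterates grow at the largest possible order for singular blur, and it can square the noise amplification for invertible blur. The update (17) restores boundedness.

The lower bounds are asymptotic, and their constants depend on the grid. We prove actual divergence only for small $\tau/\Lambda$ and under (C1). For other parameters we prove only the weaker Theorem 4.2. We make no claim about the finite runs on microscope images reported in [1].
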